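# Norm Preservation for All Images at Initialization in Deep Convolutional ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

He initialization was designed for convolutional ReLU networks. However, finite-width guarantees that hold for all inputs at once have mostly been developed for fully connected networks, where the width must exceed the input dimension. We prove such guarantees for convolutional networks, simultaneously for all images of all resolutions. Let the network have depth $L$, $n$ channels, $K\times K$ filters and $d$ input channels. We show that i) for fixed depth and accuracy, $n$ of order $d+\log K$ is necessary and sufficient, although each first-layer filter sees $dK^2$ input values; and ii) for $3\times3$ filters and bounded $d$, the worst-case distortion of the norm is of order $\sqrt{L/n}$ once $n\gtrsim L^2\log^2(2L)$. This is the order of the distortion of a single constant image. The first result follows from an information bound that is passed from layer to layer. The second follows from showing that deep features are determined, up to a small error, by a few blurred energy maps.

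## 1 Introduction

A good initialization keeps signals from exploding or vanishing across layers. He et al. (2015) derived the weight variance that achieves this on average in convolutional ReLU networks. Arpit & Bengio (2019) asked how wide a network must be for one draw of the weights to satisfy the *activation norm equality* $\|h^l\|\approx\|x\|$ on an infinite stream of inputs. For fully connected networks they proposed a width slightly more than linear in the input dimension. Some such dependence is unavoidable there, since a narrower first layer has a kernel.

For images this requirement is far from what is used in practice. A convolutional network has a few hundred channels, it accepts arbitrarily large inputs, and a single output pixel depends on about $dL^2K^2$ input values. Weight sharing also obstructs the usual proof. A large image has many more degrees of freedom than the network has random weights, so a union bound over images fails.

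Let $\mathcal E$ be the largest relative error in the squared norm, over all layers and all images of all sizes (see section 3 for notation). We prove that, with high probability,

$$\mathcal E\le\epsilon\quad\text{if}\quad n\ge C(L,\epsilon)\,(d+\log K),\tag{1}$$

$$\mathcal E\lesssim\sqrt{\frac{L+d\log^6(2L)}{n}}\quad\text{if}\quad K=3\ \text{ and }\ n\gtrsim dL^2\log^2(2L).\tag{2}$$

The dependence on $d$ and $K$ in Eq. 1 is optimal. So is the rate $\sqrt{L/n}$ in Eq. 2. Thus the receptive field may grow through larger filters or through more layers, and in neither case does its dimension govern the distortion. We also prove a pixelwise form of Eq. 2: for every image, the energy of the activations follows a discrete heat equation.

The two results do not cover every regime. We have no useful bound on $C(L,\epsilon)$ for large $L$. For $K=3$ and constant accuracy, the range between $L$ and $L^2\log^2L$ channels remains open.

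## 2 Relation with Existing Work

Glorot & Bengio (2010) and He et al. (2015) compute variances of activations. Hanin & Rolnick (2018) and Hanin & Nica (2020) study a fixed input at finite width and identify depth over width as the relevant parameter. Xiao et al. (2018) analyze convolutional networks with infinitely many channels. Our results hold at finite width, for images that may be chosen after the weights are drawn.

Arpit & Bengio (2019) prove the norm equality on a subspace for one fully connected layer. Their extension to deep networks assumes that ReLU maps a subspace into a subspace of the same dimension. This fails already for $x\mapsto(\mathrm{ReLU}(x),\mathrm{ReLU}(-x))$, and we do not use it. Uniform estimates for deep fully connected networks appear in Buchanan et al. (2021) and Dirksen et al. (2025).

For one linear convolutional layer, the Fourier transform explains why the number of filters should be logarithmic in their length; see Haider et al. (2024). The closest nonlinear result that we know is by Cherapanamjeri & Nelson (2022). They show that polylogarithmically many randomized Hadamard transforms, followed by one Lipschitz nonlinearity, concentrate uniformly over all inputs. We borrow their idea of sorting coefficients by size and treating the small ones as Gaussian noise. Theorem 1 obtains a single logarithm, and it holds through any fixed number of layers, where the inputs to a layer no longer form a subspace. Using mutual information to control an adaptively chosen index is due to Russo & Zou (2016), and a multiscale version is due to Asadi et al. (2018).

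Luo et al. (2016) observed that the effective receptive field has radius of order $\sqrt L$ on average. The contraction of angles by ReLU layers follows from the kernel of Cho & Saul (2009); see also Hayou et al. (2019). Theorem 2 combines worst-case, finite-width forms of these two effects.

## 3 Theoretical Results

An image is a map $x:(\mathbb Z/M)^2\to\mathbb R^d$, which we identify with its periodic extension to $\mathbb Z^2$. Let $\mathcal K\subset\mathbb Z^2$ be a $K\times K$ square. Set $h^0=x$ and

$$h^l_p=\mathrm{ReLU}\Big(\sum_{\beta\in\mathcal K}W^l_\beta\,h^{l-1}_{p+\beta}\Big)\in\mathbb R^n,\qquad l=1,\dots,L.$$

All weights are independent $\mathcal N(0,2/(K^2n))$. This is He initialization with zero biases, unit stride and circular padding. We write $|\cdot|$ for the Euclidean norm at a pixel, and $\|h\|^2=\sum_p|h_p|^2$ for the sum over one period. Define

$$\mathcal E_M=\max_{l\le L}\ \sup_{\|x\|=1}\big|\,\|h^l(x)\|^2-1\big|,\qquad \mathcal E=\sup_{M\ge1}\mathcal E_M .$$

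The *patch matrix* $V(h)$ has columns $K^{-1}(h_{p+\beta})_{\beta\in\mathcal K}$, one for each $p$, so $\|V(h)\|_F=\|h\|$. Layer $l$ is the map

$$\Phi_l(h)=\sqrt{2/n}\ \mathrm{ReLU}(G^lV(h)),$$

where the $G^l$ are independent standard Gaussian matrices. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

We treat filters of any size in section 3.1 and large depth in section 3.2. Proofs that are not in the main text are in the appendix.

### 3.1 Activation Norm Equality for Filters of Any Size

Put $D=d+\log K$. We first reduce to one image size, comparable to the filter size.

**Lemma 1.** *Let $n\ge D$. With probability at least $1-CLe^{-n}$, every $\Phi_l$ is $C$-Lipschitz for every $M$, and $\mathcal E\le\mathcal E_{qLK}+C^L/\sqrt q$ for all integers $q\ge2$.*

For the next two lemmas, fix $C_0$ and let $K\le M\le C_0K$. Constants may depend on $C_0$. Let $\hat h$ be the unitary Fourier transform in $p$, and put $\|h\|_*=\max_\omega|\hat h(\omega)|$.

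The worst image is a function of the weights, and it can carry far more than $n$ bits about them. However, its large Fourier coefficients are few, and its small ones are spread over many directions. The following definition records this tradeoff. Here $I$ denotes mutual information.

**Definition.** A random feature map $h$ is *$A$-decodable at layer $l$* if $\|h\|^2\le A$ and there are σ-fields $\mathcal G_0\subset\mathcal G_1\subset\cdots$ and $\mathcal G_j$-measurable feature maps $m_j$ such that

$$\|h-m_j\|_*^2\le A2^{-j}\quad(j\ge0),\qquad\sum_{j\ge0}2^{-j}\,I(G^{l+1},\dots,G^L;\mathcal G_j)\le AD .$$

**Lemma 2.** *For every $\eta\in(0,1)$ there is $A$ such that every unit image $x$, depending measurably on the weights, is within distance $\eta$ of a map that is $A$-decodable at layer $0$.*

The proof reveals the Fourier coefficients of $x$ in decreasing order of size. The main step is that a layer preserves both the norm and decodability.

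**Lemma 3.** *For all $A,\eta>0$ there are $A',C'$ with the following property. If $n\ge C'D$ and $h$ is $A$-decodable at layer $l-1$, then there is a map $h'$, $A'$-decodable at layer $l$, such that with probability at least $1-\eta$,*

$$\|\Phi_l(h)-h'\|\le\eta,\qquad\big|\,\|h'\|-\|h\|\,\big|\le\eta .$$

The proof couples the pre-activations to a martingale with conditionally Gaussian increments. The conditional expectations of the output along this martingale serve as the new $m_j$.

**Theorem 1.** *For every $L\ge1$ and $\epsilon\in(0,1)$ there is $C(L,\epsilon)$ such that, for all $d,K\ge1$ and $n\ge C(L,\epsilon)(d+\log K)$,*

$$\Pr(\mathcal E\le\epsilon)\ge1-\epsilon .$$

**Proof.** Choose $q$ in Lemma 1 so that $C^L/\sqrt q\le\epsilon/2$. Put $C_0=qL$ and $M=C_0K$. From a countable dense set of unit images, select the first one, $x$, whose error is at least $\mathcal E_M-\epsilon/4$.

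Apply Lemma 2 to $x$, and then apply Lemma 3 $L$ times, always with the same $\eta$. This gives maps $\bar h^0,\dots,\bar h^L$, provided $n/D$ exceeds a constant depending only on $L,q,\eta$. With probability at least $1-L\eta-CLe^{-n}$, the conclusions of these lemmas and of Lemma 1 all hold. Then, for every $l\le L$,

$$\|h^l(x)-\bar h^l\|\le C^L\eta,\qquad\big|\,\|\bar h^l\|-1\big|\le(L+1)\eta .$$

For small enough $\eta=\eta(L,\epsilon)$, the error of $x$ is at most $\epsilon/4$. Hence $\mathcal E_M\le\epsilon/2$ and $\mathcal E\le\epsilon$. Decreasing $\eta$ and increasing $C(L,\epsilon)$ makes the failure probability at most $\epsilon$. ∎

### 3.2 Activation Norm Equality at Large Depth

Now let $\mathcal K=\{-1,0,1\}^2$. We work on $\mathbb Z^2$ and allow any bounded image. Define the averaging operator and the *energy map* by

$$Pf(p)=\tfrac19\sum_{\beta\in\mathcal K}f(p+\beta),\qquad\rho^l(p)=|h^l_p|^2 .$$

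Let $\mathcal F_l$ be the σ-field generated by the first $l$ layers. We begin with two fixed inputs.

**Lemma 4.** *Let $s<s'\le s+T$. Let $\nu\ge0$ be finitely supported, and put $\nu_l=P^{s'-l}\nu$. Propagate two $\mathcal F_s$-measurable feature maps $h^s,\tilde h^s$ through the later layers, and put*

$$\Delta_l=\sum_p\nu_l|h^l-\tilde h^l|^2,\qquad E_l=\sum_p\nu_l(\rho^l+\tilde\rho^l),\qquad S_l=\sum_p\nu_l(\rho^l-\tilde\rho^l).$$

*Then $\Gamma_l:=\Delta_{l-1}-\mathbb E[\Delta_l\mid\mathcal F_{l-1}]\ge0$. For $\tau>0$, with probability at least $1-6\exp(-cn\min(\tau^2/T,\tau))$ given $\mathcal F_s$, the following hold for all $s\le l\le s'$:*

- *(a) $\Delta_l\le\Delta_s\exp\big(\tau-\sum_{s<r\le l}\Gamma_r/\Delta_{r-1}\big)$, where $0/0=0$;*
- *(b) $|E_l-E_s|\le2\tau E_s$, if $\tau\le1/4$;*
- *(c) $|S_l-S_s|\le2\tau\sqrt{\Delta_sE_s}$, if $\tau\le1/4$.*

From now on assume, for a sufficiently large constant $C_1$, that

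$$n\ge C_1\,dL^2\log^2(2L).\tag{3}$$

We study one block of layers, from $t=\lfloor T/2\rfloor$ to $T$, where $1\le T\le L$. Put

$$\mu_l=P^{T-l}\mathbf 1_{\{0\}},\qquad\|h\|_l^2=\sum_p\mu_l(p)|h_p|^2 .$$

Let $\varphi_T$ be the probability distribution on $\mathbb Z^2$ proportional to $e^{-|p|/\sqrt T}$. The standard random walk bound $P^s\mathbf 1_{\{0\}}(p)\le Cs^{-1}e^{-c|p|^2/s}$ gives

$$\mu_l(p)\le C\varphi_T(p)\,e^{-c|p|^2/T}\quad(l\le t),\qquad P^l\varphi_T\le C\varphi_T\quad(l\le T).\tag{4}$$

Let $\mathcal X$ be the set of images supported in $[-T,T]^2$ with $\sum_p\varphi_T\rho^0\le1$. Pixels outside this square do not affect $\|h^l\|_l$.

**Lemma 5.** *For $j\ge1$, the set $\mathcal X$ has a deterministic $e^{-j}$-net $\mathcal N_j\subset\mathcal X$ in $\|\cdot\|_0$ with $\log|\mathcal N_j|\le CdTj\min(j,T)$. Put $\mathcal N_0=\{0\}$, and let $x^{(j)}$ be a nearest point to $x$ in $\mathcal N_j$. With probability at least $1-Ce^{-cn/T}$,*

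$$\|h^l(x)-h^l(x^{(j)})\|_l\le Ce^{-j/2}\qquad\text{for all }x\in\mathcal X,\ j\ge0,\ l\le T .$$

Put $J=\lceil\log(n/d)\rceil$. Since $y/\log^2y$ is increasing for $y\ge e^2$, Eq. 3 gives

$$\log|\mathcal N_J|+J+\log(2T)\le CdTJ^2\le c_1n/T,\tag{5}$$

where $c_1$ can be made arbitrarily small by increasing $C_1$.

A union bound over these nets would cost a factor of at least $\sqrt T$ in the error. To avoid it, we use the fact that a blurred energy map has few degrees of freedom.

**Lemma 6.** *Fix $A>0$, and let $m,b\ge1$ be integers with $b\ge T/(8m)$. The functions $\rho\ge0$ with $\sum_p\varphi_T\rho\le A$ can be split into at most $\exp(C_Am^5)$ classes so that any two functions in one class satisfy*

$$\sum_p\mu_l\,\big|P^{l-s}(\rho-\tilde\rho)\big|\le2^{-m}\qquad\text{whenever }0\le s\text{ and }s+b\le l\le t .$$

ReLU layers contract angles. As a result, two feature maps with the same blurred energies converge to each other, which gives the following bound.

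**Proposition 1.** *With probability at least $1-Ce^{-cn/T}$, the set $\mathcal H=\{h^t(x):x\in\mathcal N_J\}$ satisfies $\sup_{h\in\mathcal H}\|h\|_t\le C$, and for every $m\ge1$ it has a $C2^{-m/2}$-net $\mathcal H_m\subset\mathcal H$ in $\|\cdot\|_t$ with*

$$\log|\mathcal H_m|\le\begin{cases}Cm^6&\text{if }m2^{m/2}\le T/8,\\ CdTm^2&\text{otherwise.}\end{cases}$$

Down to an accuracy of about $(\log T)/T$, the size of this net depends on neither the depth nor the number of input channels. We can now prove the second main result.

**Theorem 2.** *Let $K=3$, assume Eq. 3, and let $1\le u\le cn/L$. Put*

$$\epsilon=C\sqrt{\frac{Lu+d\log^6(2L)}{n}} .$$

*With probability at least $1-Ce^{-u}$, we have $\mathcal E\le\epsilon$. On the same event, for every bounded image and at every pixel,*

$$|\rho^L-P^L\rho^0|\le\epsilon\;\varphi_L*\rho^0 .\tag{6}$$

**Proof.** Consider one block, and let $1\le u'\le cn/T$. The conclusion of Proposition 1 is an $\mathcal F_t$-measurable event. Condition on $\mathcal F_t$ and assume that it holds.

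For $h\in\mathcal H\cup\{0\}$, propagated from layer $t$, put $Z_l(h)=\|h^l\|_l^2-\|h\|_t^2$. By Lemma 4(c), for $0<w\le c'n/T$,

$$\Pr\Big(\max_{t\le l\le T}|Z_l(h)-Z_l(\tilde h)|>C\sqrt{wT/n}\,\|h-\tilde h\|_t\Big)\le6e^{-w}.$$

Set $\mathcal H_0=\{0\}$ and $\mathcal H_{2J}=\mathcal H$. The index $2J$ falls under the second case of Proposition 1, and $\mathcal H$ satisfies that bound. For $1\le m\le2J$, apply the last inequality to all pairs in $\mathcal H_{m-1}\times\mathcal H_m$, with

$$w_m=u'+m+\log|\mathcal H_{m-1}|+\log|\mathcal H_m| .$$

Eq. 5 shows that these values are admissible. Sum along the chain of nearest net points of $h$. With probability at least $1-Ce^{-u'}$, for all $h\in\mathcal H$ and $t\le l\le T$,

$$|Z_l(h)|\le C\sqrt{T/n}\sum_{m=1}^{2J}2^{-m/2}\sqrt{w_m} .$$

Let $m_0$ be the first $m$ with $m2^{m/2}>T/8$. Then $m_0\le C\log(2T)$, and the sum is at most

$$C\sqrt{u'}+C\sqrt{dT}\,m_02^{-m_0/2}\le C\sqrt{u'}+C\sqrt{d/T}\,\log^2(2T).$$

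By Lemma 5, passing from $\mathcal N_J$ to $\mathcal X$ changes $Z_l$ by at most $Ce^{-J/2}\le C\sqrt{d/n}$. The network is positively homogeneous and commutes with translations. Hence, with probability at least $1-Ce^{-u'}$, for every bounded image, every pixel and all $t\le l\le T$,

$$|P^{T-l}\rho^l-P^{T-t}\rho^t|\le C\,\frac{\sqrt{Tu'}+\sqrt d\,\log^2(2T)}{\sqrt n}\;\varphi_T*\rho^0 .\tag{7}$$

Apply Eq. 7 with $T=T_i=\lfloor L/2^i\rfloor$ and $u'=u+i$, for all $i\ge0$ with $T_i\ge1$. The failure probabilities sum to at most $Ce^{-u}$, and the coefficients sum to a quantity of the order of $\epsilon$.

For a periodic image, $P$ and convolution with $\varphi_T$ both preserve the sum over a period. Summing Eq. 7 over a period and over the blocks therefore gives $\mathcal E\le\epsilon$.

For Eq. 6, take $l=T_i$ in Eq. 7, apply $P^{L-T_i}$ and sum over $i$. It remains to check that $P^{L-T_i}\varphi_{T_i}\le C\varphi_L$. This is trivial for $i=0$. For $i\ge1$ we have $T_i\le L/2$, so Eq. 4 gives

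$$P^{L-T_i}\varphi_{T_i}\le C\varphi_L*\varphi_{T_i}\le C\varphi_L\sum_p\varphi_{T_i}(p)e^{|p|/\sqrt L}\le C\varphi_L .\qquad∎$$

## 4 Tightness of the Bounds

**Proposition 2.** *For all $K$ and $d$, each of the following holds with probability at least $c$:*

- *(a) $\mathcal E\ge c(d+\log K)/n-1$;*
- *(b) $\mathcal E\ge c\sqrt{L/n}$, if $L\le n$.*

**Proof.** (a) Take $M=K$, and let $W$ be the linear part of the first layer. Since $\|h^1(x)\|^2+\|h^1(-x)\|^2=\|Wx\|^2$, we have $\mathcal E\ge\frac12\|W\|_{op}^2-1$. If $(w_\beta)$ is the first filter, then

$$\|W\|_{op}^2\ge\max_\omega\Big|\sum_\beta w_\beta e^{\mathrm i\omega\cdot\beta}\Big|^2 .$$

The term $\omega=0$ is distributed as $(2/n)\chi^2_d$. There are also at least $K^2/2$ independent frequencies, and at each of them every coordinate is a Gaussian with second moment $2/n$. So the maximum is at least $c\max(d,\log K)/n$ with probability at least $c$.

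(b) For a constant image, $\|h^L\|^2/\|x\|^2$ is a product of $L$ independent copies of $R=\frac2n\sum_{i\le n}\mathrm{ReLU}(g_i)^2$, where the $g_i$ are independent standard Gaussians. We have

$$\mathbb ER=1,\qquad \operatorname{Var}R=5/n,\qquad \mathbb ER^4\le1+C/n,\qquad \mathbb E(R-1)^4\le C/n^2 .$$

Let $X$ be the product minus one. Then $\mathbb EX^2\ge5L/n$, and Burkholder's inequality gives $\mathbb EX^4\le C(L/n)^2$. The claim follows from the Paley–Zygmund inequality. ∎

## 5 Conclusion

One draw of He-initialized convolutional weights preserves the norm of every image at every resolution. At fixed depth this takes on the order of $d+\log K$ channels. For $3\times3$ filters and bounded $d$, under Eq. 3, the worst image is distorted no more than a constant image, up to a constant factor.

Our bounds suggest that $(d+L+\log K)/\epsilon^2$ is the right order for the number of channels in all regimes, but we have not proved this. We have also not treated the gradient norm equality of Arpit & Bengio. With shared weights, the weight gradient is a sum over pixels, and its norm no longer factors as it does in a fully connected layer.

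## Appendix

## A Proofs

### A.1 Proofs for Filters of Any Size

We use Talagrand's inequality in the following form (Talagrand, 1996; Bogachev et al., 2005). Suppose a probability measure $\nu$ on $\mathbb R^r$ has finite relative entropy with respect to the standard Gaussian $\gamma$. Then the increasing triangular map $\Psi$ that sends $\nu$ to $\gamma$ satisfies

$$\int|y-\Psi(y)|^2\,d\nu\le2\,\mathrm{KL}(\nu\|\gamma).$$

This map is built from conditional distribution functions, so it depends measurably on $\nu$.

**Proof of Lemma 1.** Fix $\omega$. The real and imaginary parts of $\sum_\beta W^l_\beta e^{\mathrm i\omega\cdot\beta}$ have size at most $n\times n$, and each has i.i.d. Gaussian entries of variance at most $2/n$. Their norms are at most $C$, except with probability $Ce^{-3n}$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\omega$ is at most twice the maximum over a grid of $CK^2$ points. Since $\log K\le n$, a union bound gives the Lipschitz claim, on every torus and on $\ell^2(\mathbb Z^2)$.

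Restrict a periodic image to a growing square window. The ratios $\|h^l\|^2/\|x\|^2$ on $\mathbb Z^2$ converge to those on the torus. It therefore suffices to treat finitely supported unit images.

Overlay a grid of mesh $qLK$ whose lines have thickness $LK$. For some offset, the lines carry energy at most $2/q$. Erasing them changes each squared norm by at most $C^L/\sqrt q$. The remaining pieces do not interact within $L$ layers, and each one evolves exactly as it would on the torus of side $qLK$. Summing over the pieces proves the claim. ∎

**Proof of Lemma 2.** Say that $\omega$ has level $j$ if $2^{-j-1}<|\hat x(\omega)|^2\le2^{-j}$. If $r_j$ frequencies have level $j$, then $\sum_j2^{-j}r_j\le2$.

Round each coefficient of level $j$ to a fixed $\frac\eta22^{-j/2}$-net of the ball of radius $2^{-j/2}$ in $\mathbb C^d$, respecting conjugate symmetry. The result $h$ satisfies $\|h-x\|\le\eta$.

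Let message $j$ list the frequencies of level $j$ and their rounded values. Its entropy satisfies

$$H_j\le\log(M^2+1)+\mathbb Er_j\,\big(\log M^2+2d\log(5/\eta)\big).$$

Let $\mathcal G_j$ be generated by messages $0,\dots,j$, and let $m_j$ be the part of $h$ that they describe. Then $\|h-m_j\|_*^2\le2^{-j}$. The information sum is at most $2\sum_j2^{-j}H_j$, which is at most $AD$ for a suitable $A$. ∎

**Proof of Lemma 3.** Write $G=G^l$, and let $Q\ge5$ be a large integer. In this proof $C$ may depend on $A$ and $C_0$, and $C_Q$ may also depend on $Q$.

For a filter $w$, we have $\sum_\omega|\sum_\beta w_\beta e^{\mathrm i\omega\cdot\beta}|^2=M^2|w|^2$. By Parseval's identity, every feature map $f$ therefore satisfies

$$\|V(f)\|_{op}\le C_0\|f\|_* .\tag{8}$$

*Step 1: splitting $h$ into separated scales.* Put $\lambda_j=Q^2A2^{-j}$. Let $j_*$ be the least $j$ with $M^2\lambda_j\le Q^{-2}$. For $j\le j_*$, let $\Omega_j$ be the set of frequencies for which $j$ is the first index with $|\hat m_j(\omega)|^2>\lambda_j$. Let $h_j$ be the part of $m_j$ with spectrum in $\Omega_j$. It is real and $\mathcal G_j$-measurable.

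The set $\Omega_0$ is empty. On $\Omega_j$, comparison with $m_{j-1}$ and $h$ gives

$$\lambda_j<|\hat m_j|^2\le4\lambda_j,\qquad|\hat h-\hat m_j|\le|\hat h|/(Q-1).$$

At all other frequencies, $|\hat h|^2\le4\lambda_{j_*}$. Hence

$$\Big\|h-\sum_jh_j\Big\|\le C/Q,\qquad\sum_j\lambda_j|\Omega_j|\le\sum_j\|h_j\|^2\le C .$$

Cut the indices into intervals of length $Q$, and discard every $Q$-th interval. Choose the offset deterministically so that the expected discarded energy is at most $C/Q$. The remaining indices form runs $[a_i,j_i]$, $i=1,\dots,N$, with $j_i-a_i\le Q^2$ and $a_{i+1}>j_i+Q$.

Let $f_i$ be the sum of the $h_j$ in run $i$, and let $r_i$ be its number of frequencies. Put $f=\sum_if_i$, so that $\mathbb E\|h-f\|^2\le C/Q$.

The matrix $F_i=V(f_i)$ is $\mathcal G_{j_i}$-measurable and has rank at most $r_i$. The row spaces of the $F_i$ are mutually orthogonal, because their spectra are disjoint. By Eq. 8, $\|F_i\|_{op}^2\le b_i:=4C_0^2\lambda_{a_i}$. The numbers $b_i$ are deterministic and decrease geometrically, and

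$$b_i\le C_Q2^{-j_i},\qquad\sum_ib_i\sum_{i'<i}r_{i'}\le C2^{-Q}\sum_{i'}r_{i'}\lambda_{j_{i'}}\le C2^{-Q}.\tag{9}$$

*Step 2: revealing the variances.* Split the torus into at most $C_Q$ rectangular cells with sides at most $\lceil K/Q\rceil$. In each cell, round the mass of $p\mapsto\sum_i|f_i(p)|^2$ up to a multiple of $1/(Q\cdot\#\text{cells})$. Let $s(p)$ be $K^{-2}$ times the total rounded mass of the cells that meet $p+\mathcal K$.

A cell meets at most $(1+1/Q)^2K^2$ of the sets $p+\mathcal K$. Writing $e_p$ for the coordinate vector of pixel $p$, we get

$$s(p)\ge\sum_i|F_ie_p|^2,\qquad\|f\|^2\le\sum_ps(p)\le\|f\|^2+C/Q .\tag{10}$$

There are at most $C_Q$ possible functions $s$. Add $s$ to every $\mathcal G_j$. The information sum is still at most $C_QD$.

*Step 3: decoupling.* By Gram–Schmidt, choose $\mathcal G_{j_i}$-measurable matrices $U_i$, with at most $r_i$ columns, such that $U_1,\dots,U_i$ together form an orthonormal basis for the span of the columns of $F_1,\dots,F_i$. Put

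$$B_i=U_i^\top F_i,\qquad\xi_i=GU_i,\qquad\mathcal A_i=\sigma(\mathcal G_{j_i},\xi_1,\dots,\xi_{i-1}).$$

Let $\kappa_i$ be the expected relative entropy of the law of $\xi_i$ given $\mathcal A_i$, with respect to the standard Gaussian. Given $\mathcal G_{j_i}$, the map $G\mapsto(\xi_1,\dots,\xi_i)$ is fixed and sends the standard Gaussian to the standard Gaussian. Data processing and the chain rule therefore give $\kappa_i\le I(G;\mathcal G_{j_i})$. By Eq. 9, $\sum_ib_i\kappa_i\le C_QD$.

Apply Talagrand's inequality conditionally on $\mathcal A_i$. It gives a matrix $\xi_i'$, measurable with respect to $\mathcal A_i$ and $\xi_i$, which is standard Gaussian given $\mathcal A_i$ and satisfies $\mathbb E\|\xi_i-\xi_i'\|_F^2\le2\kappa_i$. In particular, $\mathbb E\|\xi_i\|_F^2\le2n\mathbb Er_i+4\kappa_i$.

Write $\xi_{<i}$ and $U_{<i}$ for the concatenations of the earlier matrices. Then

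$$GF_i-\xi_i'B_i=(\xi_i-\xi_i')B_i+\xi_{<i}U_{<i}^\top F_i .$$

The rows of this matrix lie in the row space of $F_i$, so these matrices are orthogonal for different $i$. Put $y_i=\sum_{i'\le i}\xi'_{i'}B_{i'}$. We obtain

$$\begin{aligned}\frac1n\mathbb E\|GV(f)-y_N\|_F^2&\le\frac2n\sum_ib_i\Big(2\kappa_i+\sum_{i'<i}(2n\mathbb Er_{i'}+4\kappa_{i'})\Big)\\&\le C2^{-Q}+C_QD/n .\end{aligned}\tag{11}$$

Eq. 9 also gives

$$\|f\|^2-\sum_i\|B_i\|_F^2=\sum_i\|U_{<i}^\top F_i\|_F^2\le C2^{-Q}.\tag{12}$$

*Step 4: the norm of the output.* Put $s_i(p)=s(p)-\sum_{i'\le i}|B_{i'}e_p|^2$. By Eqs. 10 and 12, $s_i\ge0$ and $\sum_ps_N(p)\le C/Q$. Let $z_p\in\mathbb R^n$ be standard Gaussians, independent of each other and of everything else. For $0\le i\le N$, define

$$m_i'(p)=\sqrt{2/n}\ \mathbb E_z\,\mathrm{ReLU}\big(y_ie_p+\sqrt{s_i(p)}\,z_p\big).$$

Let $\tilde h$ be the same expression for $i=N$, without the expectation.

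Given $\mathcal A_i$, the vector $\xi_i'B_ie_p$ has law $\mathcal N(0,(s_{i-1}(p)-s_i(p))I_n)$. This has two consequences.

First, $\mathbb E[m_i'\mid\mathcal A_i]=m_{i-1}'$.

Second, successive conditioning in the characteristic function shows that, given $s$, the vector $y_Ne_p+\sqrt{s_N(p)}\,z_p$ has law exactly $\mathcal N(0,s(p)I_n)$. Therefore

$$\mathbb E\Big|\|\tilde h\|^2-\sum_ps(p)\Big|\le\sqrt{5/n}\ \mathbb E\sum_ps(p)\le C/\sqrt n .$$

Both $\tilde h$ and $m_N'$ have mean squared distance at most $C/Q$ from $\sqrt{2/n}\,\mathrm{ReLU}(y_N)$. Combine this with Eqs. 10 and 11, the bound on $\mathbb E\|h-f\|^2$, and the Lipschitz bound of Lemma 1 for the single layer $l$. Choose $Q$ large, and then $n/D$ large. By Markov's inequality, with probability at least $1-\eta/2$,

$$\|\Phi_l(h)-m_N'\|\le\eta,\qquad\big|\,\|m_N'\|-\|h\|\,\big|\le\eta .\tag{13}$$

*Step 5: the output is decodable.* Fix $i$ and $\omega$, and condition on $\mathcal A_i$. The $n$ coordinates of $\hat m_i'(\omega)-\hat m_{i-1}'(\omega)$ are independent and centered. Each is a $\sqrt{2b_i/n}$-Lipschitz function of one row of $\xi_i'$. By Gaussian concentration and Bernstein's inequality, their squared moduli sum to at most $Cb_i$, except with probability $e^{-n}$.

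Since $N\le C_Q\log(2M)$ and $\log M\le CD$, the union bound over $i$ and $\omega$ costs at most $\eta/2$ when $n/D$ is large. Let $\mathcal U$ be the event that all these bounds and Eq. 13 hold. Then $\Pr(\mathcal U)\ge1-\eta$.

Let $i(j)$ be the number of runs with $j_i\le j$. On $\mathcal U$,

$$\|m_N'-m'_{i(j)}\|_*\le C\sum_{i>i(j)}\sqrt{b_i}\le C_Q2^{-j/2}.$$

Take $h'=\mathbf 1_{\mathcal U}m_N'$, with approximations $\mathbf 1_{\mathcal U}m'_{i(j)}$ and σ-fields $\mathcal G_j'=\sigma(\mathcal G_j,G^l,\mathbf 1_{\mathcal U})$. Then $\|h'\|\le\sqrt A+\eta$. Since the layers are independent,

$$I(G^{l+1},\dots,G^L;\mathcal G_j')\le I(G^l,\dots,G^L;\mathcal G_j)+\log2 .$$

So $h'$ is $A'$-decodable at layer $l$, with $A'$ depending only on $A,C_0,\eta$. ∎

### A.2 Proofs for Large Depth

Let $g$ be a standard Gaussian vector, and let $v,\tilde v$ be vectors at angle $\theta$. The formula of Cho & Saul (2009) gives $2\mathbb E\,\mathrm{ReLU}(g\cdot v)^2=|v|^2$ and

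$$2\mathbb E\big(\mathrm{ReLU}(g\cdot v)-\mathrm{ReLU}(g\cdot\tilde v)\big)^2=|v-\tilde v|^2-\tfrac2\pi|v||\tilde v|(\sin\theta-\theta\cos\theta).\tag{14}$$

Here $\sin\theta-\theta\cos\theta\ge c\theta^3$ on $[0,\pi]$.

**Proof of Lemma 4.** By Eq. 14 and the identity before it, $\Gamma_l\ge0$, and $E_l$ and $S_l$ are martingales.

Given $\mathcal F_{l-1}$, each of $\Delta_l,E_l,S_l$ is an average of $n$ i.i.d. terms, one for each row of $G^l$. Their subexponential norms are at most $C\Delta_{l-1}$, $CE_{l-1}$ and $C\sqrt{\Delta_{l-1}E_{l-1}}$ respectively. This follows from the triangle inequality over pixels. For $S_l$ we also use the Cauchy–Schwarz inequality and

$$|\mathrm{ReLU}(g\cdot v)^2-\mathrm{ReLU}(g\cdot\tilde v)^2|\le|g\cdot(v-\tilde v)|\,(|g\cdot v|+|g\cdot\tilde v|).$$

Suppose $X_l$ is such an average, centered, and its terms have subexponential norm at most $C\sigma_l$, where $\sigma_l$ is $\mathcal F_{l-1}$-measurable. Then $\mathbb E[e^{\lambda X_l/\sigma_l}\mid\mathcal F_{l-1}]\le e^{C\lambda^2/n}$ for $|\lambda|\le cn$. The maximal inequality for supermartingales gives

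$$\Pr\Big(\max_l\Big|\sum_{s<r\le l}X_r/\sigma_r\Big|>\tau\Big)\le2\exp\big(-cn\min(\tau^2/T,\tau)\big).$$

For (a), take $\sigma_l=\Delta_{l-1}$ and use $1+y\le e^y$.

For (b), take $\sigma_l=2E_s$, and stop the process after $E_l$ first exceeds $2E_s$. The resulting bound shows that the process is never stopped.

For (c), take $\sigma_l=2\sqrt{\Delta_sE_s}$, and stop after $\Delta_l>2\Delta_s$ or $E_l>2E_s$. This does not happen when (a) and (b) hold. ∎

**Proof of Lemma 5.** By Eq. 4, erasing the pixels with $|p|>C\sqrt{Tj}$ moves a point of $\mathcal X$ by at most $e^{-j}/2$ in $\|\cdot\|_0$. What remains lies in a ball of radius $C$ and dimension at most $CdT\min(j,T)$. A volume bound gives the net.

Apply Lemma 4(a), with weights $\mu_l$, $s=0$ and $\tau=j$, to all pairs in $\mathcal N_{j-1}\times\mathcal N_j$. By Eq. 3, the total failure probability is at most

$$\sum_{j\ge1}6\exp\big((CdT-cn/T)\,j\min(j,T)\big)\le Ce^{-c'n/T}.$$

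Otherwise,

$$\|h^l(x^{(j)})-h^l(x^{(j-1)})\|_l\le Ce^{j/2}e^{-j}\qquad\text{for all }x,j,l .$$

Since $x^{(j)}\to x$ and the network is continuous, summing over $j$ proves the claim. ∎

**Proof of Lemma 6.** Constants may depend on $A$. Put $R=C_2\sqrt{Tm}$. The part of $\rho$ outside $|p|\le R$ contributes at most

$$\sum_{|p|>R}\mu_s\rho\le Ce^{-cR^2/T}\le2^{-m}/4$$

when $C_2$ is large. The part inside has total mass at most $Te^{C_3m}$.

Let $q=\lceil C_5m^{3/2}\rceil$. Classify $\rho$ by rounding the moments

$$\sum_{|p|\le R}\rho(p)\,(p_1/R)^a(p_2/R)^{a'},\qquad a+a'<q,$$

to precision $Te^{-q}$. This gives at most $\exp(Cq^3)\le\exp(Cm^5)$ classes.

Let $f$ be the difference of the inside parts of two functions in one class. Put $F(\omega)=\sum_pf(p)e^{\mathrm i\omega\cdot p}$ and $\Omega=C_4m/\sqrt T$, so that $R\Omega=C_2C_4m^{3/2}$. For $|\omega|\le\Omega$, Taylor's formula gives

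$$|F(\omega)|\le Te^{-q}e^{2R\Omega}+2Te^{C_3m}\frac{(R\Omega)^q}{q!}\le Te^{-q/2},$$

provided $C_5$ is large compared with $C_2,C_3,C_4$.

The Fourier multiplier of $P$ has modulus at most $e^{-c|\omega|^2}$ on $[-\pi,\pi]^2$. By Fourier inversion, for $r\ge b$,

$$\|P^rf\|_\infty\le C\,T\Omega^2e^{-q/2}+C\,(T/b)\,e^{C_3m-cb\Omega^2}.$$

Here $T/b\le8m$ and $b\Omega^2\ge C_4^2m/8$. Choosing $C_4$ and then $C_5$ large makes the right side at most $2^{-m}/2$. Since $\mu_l$ is a probability distribution, the claim follows. ∎

**Proof of Proposition 1.** Work on the event of Lemma 5. Taking $j=0$ there gives $\|h^l(x)\|_l\le C$. Taking $j=m$ gives the bound $CdTm^2$ for all $m$. It remains to prove the first case.

*The good event.* Apply Lemma 4 with $\tau=1/16$ to all pairs $x,\tilde x\in\mathcal N_J$ and all starting layers $s<t$. Use the weights $\mu_l$, and also every weight $\nu=\mathbf 1_{\{p\}}$ at a layer $s'\le t$. Only $p\in[-2T,2T]^2$ matter, since all features vanish elsewhere. By Eq. 5, all the conclusions hold with probability at least $1-Ce^{-cn/T}$.

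Part (b), with $x=\tilde x$, gives $\rho^l\le2P^l\rho^0$. By Eq. 4, $\sum_p\varphi_T\rho^l\le C$ for all $l\le t$. So Lemma 6 applies to these energy maps with an absolute constant $A$.

*Differences in length.* Fix a pair, and use $\Delta_l$ and $\Gamma_l$ with the weights $\mu_l$. Put

$$R_l=\sum_p\mu_l\big(\sqrt{\rho^l}-\sqrt{\tilde\rho^l}\big)^2 .$$

For $s<l\le t$, consider the following three functions of the pixel:

$$e=P^{l-s}(\rho^s+\tilde\rho^s),\qquad f=P^{l-s}(\rho^s-\tilde\rho^s),\qquad\delta=P^{l-s}|h^s-\tilde h^s|^2 .$$

Parts (b) and (c) give $\rho^l+\tilde\rho^l\ge e/2$ and $|\rho^l-\tilde\rho^l-f|\le2\tau\sqrt{\delta e}$. Since $|f|\le e$,

$$\big(\sqrt{\rho^l}-\sqrt{\tilde\rho^l}\big)^2\le\frac{(\rho^l-\tilde\rho^l)^2}{\rho^l+\tilde\rho^l}\le4|f|+\frac\delta{16}.$$

At pixels where $e=0$, both features vanish and the final bound is trivial. Summing against $\mu_l$ gives

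$$R_l\le4\sum_p\mu_l\big|P^{l-s}(\rho^s-\tilde\rho^s)\big|+\Delta_s/16 .\tag{15}$$

*Differences in direction.* Let $v_p,\tilde v_p$ be the columns of $V(h^l),V(\tilde h^l)$, and let $\theta_p$ be the angle between them. We have

$$|v_p-\tilde v_p|^2\le(|v_p|-|\tilde v_p|)^2+|v_p||\tilde v_p|\theta_p^2 .$$

By the triangle inequality, the first term is at most $P(\sqrt{\rho^l}-\sqrt{\tilde\rho^l})^2(p)$. Sum against $\mu_{l+1}$ and apply Hölder's inequality and Eq. 14:

$$\Delta_l-R_l\le\Big(\sum_p\mu_{l+1}|v_p||\tilde v_p|\theta_p^3\Big)^{2/3}\Big(\sum_p\mu_{l+1}|v_p||\tilde v_p|\Big)^{1/3}\le C\,\Gamma_{l+1}^{2/3}.\tag{16}$$

*The net.* Suppose $m2^{m/2}\le T/8$. Put $b=\lfloor T/(4m)\rfloor$, so that $b\ge T/(8m)\ge2^{m/2}$. Put $s_i=2ib$, so that $s_m\le t$.

Classify each $x\in\mathcal N_J$ by the classes of $\rho^{s_0},\dots,\rho^{s_{m-1}}$ from Lemma 6. There are at most $\exp(Cm^6)$ classes. Let $x,\tilde x$ lie in the same class. We show by induction on $i\le m$ that

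$$\Delta_{s_i}\le\alpha_i:=C_*2^{-i},$$

where $C_*\ge64$ is a large constant. This holds for $i=0$.

Suppose it holds for some $i<m$, but $\Delta_{s_{i+1}}>\alpha_i/2$. By Lemma 4(a), $\Delta$ cannot increase by more than a factor $2$ between any two layers. Hence $\alpha_i/4\le\Delta_l\le2\alpha_i$ for $s_i+b\le l<s_{i+1}$. For these $l$, Eq. 15 and Lemma 6 give

$$R_l\le4\cdot2^{-m}+\alpha_i/16\le\alpha_i/8 .$$

By Eq. 16, $\Gamma_{l+1}/\Delta_l\ge c\sqrt{\alpha_i}$, where $c$ does not depend on $C_*$. Lemma 4(a) now gives

$$\Delta_{s_{i+1}}\le2\alpha_i\,e^{-cb\sqrt{\alpha_i}}\le2\alpha_i\,e^{-c\sqrt{C_*}}\le\alpha_i/2$$

when $C_*$ is large. This contradiction completes the induction.

Thus $\Delta_t\le2C_*2^{-m}$ within each class. One point from each class gives the net $\mathcal H_m$. ∎
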